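\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{axiom}{Axiom}

\newcommand{\W}{W_{\max}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\wb}{\boldsymbol{w}}

\title{On Spammers, Local Minima, and the Impossibility\\ of Convex Inference in Human Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In crowdsourcing, the true answers and the abilities of the workers are commonly estimated together by minimizing a single objective function. Shah and Zhou proved that two mild axioms prevent this function from being convex. We give a simpler proof of their theorem under the same hypotheses. The axioms say, almost word for word, that rejecting a worker's answer and declaring her a spammer is a local minimum that is not global, and a convex function has no such point. The argument needs no explicit construction of collinear points. It also shows that convexity cannot be recovered through a continuous change of the two variables in the axioms.
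\end{abstract}

\section{Introduction}
Answers collected from a crowd come from workers of unknown reliability. Since the work of \citet{dawid}, a standard remedy has been to fit the answers and the reliabilities jointly. The resulting optimization problems are non-convex, and guarantees for them have required model-specific analysis \citep{zhang}. A convex formulation is available for the related task of learning a classifier without estimating the true labels \citep{kajino}. For joint inference, however, \citet{shah} showed that non-convexity follows from two requirements: the objective should tell able workers from spammers, and it should treat a spammer's response as uninformative.

Their proof, the only earlier one we know of, is already short. It constructs the three points
\begin{equation}\label{eq:triple}
(0,0),\quad \Big(\epsilon-\frac{\epsilon^2}{2},\frac{\epsilon^2}{2}\Big),\quad \Big(1-\frac{\epsilon}{2},\frac{\epsilon}{2}\Big),
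\end{equation}
designed to be collinear and to lie in the three regions that the axioms control. It then writes down the convexity inequality with weight $\epsilon$, and rewrites that inequality twice, once for each axiom, to reach a contradiction.

In this paper, we replace the construction by one observation: \emph{the axioms assert the existence of a local minimum that is not global.} No intermediate point or weight has to be computed, and no inequality has to be rewritten. That convex functions have no such minima is a textbook fact \citep[Section~4.2.2]{boyd}. We include its one-line proof, so that our argument rests on no cited result. As a by-product, we turn an informal remark of Shah and Zhou about transformations of variables into a proposition.

\section{Problem Setting}
We follow the setting of \citet{shah}. There are $d$ binary questions and $k$ workers. Question $j$ has a relaxed answer $x_j\in[0,1]$, where larger values favor the answer ``$1$''. Worker $i$ has an ability $w_i\in[0,\W]$, where $\W>0$. Ability $0$ denotes a \emph{spammer}, whose responses are unrelated to the questions.\footnote{A model may also allow negative abilities. Since convexity passes to convex subsets of the domain, it is enough to disprove it for non-negative abilities.} Given the matrix $Y$ of responses, inference minimizes an objective function $L(\xb,\wb;Y)$ over $[0,1]^d\times[0,\W]^k$. The objective may take the value $+\infty$, as negative log-likelihoods do, and it need not be continuous.

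\section{Axioms for the Objective Function}
The axioms concern a single worker who responds ``$1$'' to a single question. We abbreviate $L(x,w;1)$ to $L(x,w)$, a function on the rectangle
\[
D=[0,1]\times[0,\W].
\]
Both axioms, and their names, are due to \citet{shah}.

\begin{axiom}[Distinguishing different worker abilities]\label{ax:ability}
For some $\epsilon>0$ and all $w\in(0,\epsilon)$,
\begin{enumerate}
\item[(a)] $L(x,w)>L(x,0)$ whenever $0<x<\epsilon$;
\item[(b)] $L(x,w)<L(x,0)$ whenever $1-\epsilon<x<1$.
\end{enumerate}
\end{axiom}
In words, crediting the worker with some ability worsens the fit when $x$ contradicts her response, and improves it when $x$ agrees. Decreasing $\epsilon$ preserves the axiom, so we take it small enough that all these points lie in $D$.

\begin{axiom}[Modeling spammers]\label{ax:spammer}
There is a constant $c$ such that $L(x,0)=c$ for all $x\in[0,1]$.
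\end{axiom}
Note that Axiom~\ref{ax:ability}(a) forces $c$ to be finite.

For general $d$ and $k$, the axioms are imposed on the function $(x,w)\mapsto L(x\mathbf{1},w\mathbf{1};Y)$, with every observed response equal to $1$. This function is convex whenever the full objective is, so the theorem for $D$ covers all $d$ and $k$.

\section{Impossibility of Convexity}
A point $p$ is a \emph{local minimum} of $L$ if $L\ge L(p)$ at all points of the domain $D$ sufficiently close to $p$. The last assertion below is the main theorem of \citet{shah}.

\begin{theorem}\label{thm:main}
If $L$ satisfies Axioms~\ref{ax:ability} and~\ref{ax:spammer}, then $(\epsilon/2,0)$ is a local minimum of $L$ on $D$ that is not global. Consequently, $L$ is not convex.
\end{theorem}

The point $(\epsilon/2,0)$ represents the belief that the answer is probably ``$0$'' and the worker is a spammer. Revising the answer gains nothing, because a spammer's response is ignored. Trusting the worker slightly makes matters worse, because she contradicts the answer. Yet a better fit exists far away, where one trusts the worker and accepts her answer. The proof in the appendix says just this in symbols.

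\section{An Example from an Existing Model}
\begin{example}[Dawid-Skene model]~\\
Model: A worker of ability $w\in[0,1]$ is correct with probability $(1+w)/2$.

Inference: The relaxed negative log-likelihood of the response ``$1$'' is
\[
L(x,w)=-x\log\frac{1+w}{2}-(1-x)\log\frac{1-w}{2}.
\]

Properties: Here $c=\log 2$, and for $w<1$,
\[
L(x,w)-c=\tfrac12\log\frac{1}{1-w^2}+\big(\tfrac12-x\big)\log\frac{1+w}{1-w}.
\]
Both terms are non-negative when $x\le 1/2$, so every point $(x,0)$ with $x<1/2$ is a local minimum. None is global, since $L(1,1/2)=\log(4/3)<c$.
\end{example}

\section{If Changing Variables}
Three points that violate convexity leave open the possibility of a convex reformulation. For instance, the function $(w-x^2)^2$ on $\mathbb{R}^2$ vanishes at $(0,0)$ and $(1,1)$ and is positive at their midpoint, yet the substitution $(x,w)=(u,v+u^2)$ turns it into $v^2$. Shah and Zhou argue informally that a transformation which keeps the meaning of the variables should also keep the axioms. A local minimum lets us treat continuous transformations whether or not they keep the axioms.

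\begin{proposition}\label{prop:change}
Let $L$ satisfy Axioms~\ref{ax:ability} and~\ref{ax:spammer}. Let $\varphi$ be a continuous map from a convex set $C\subseteq\mathbb{R}^m$ onto $D$, and let $h:L(D)\to\mathbb{R}\cup\{+\infty\}$ be strictly increasing. Then $h\circ L\circ\varphi$ is not convex.
\end{proposition}

The principle used here, that local minima survive such transformations, is well known; see \citet[Propositions~2.1 and~2.2]{josz} and \citet[Proposition~3.6]{levin}.

\section{Discussion}
The original proof is elementary, and the saving in length is necessarily modest. Our proof also shares a step with it: both apply convexity along a segment from a spammer to a point of better fit. The difference is where the segment starts. The construction~\eqref{eq:triple} starts at the corner $(0,0)$, which need not be a local minimum. Indeed, the function equal to $w(1-2x)$ for $x>0$ and to $-w$ for $x=0$ satisfies both axioms. From the corner, one must therefore check that the segment meets the region of Axiom~\ref{ax:ability}(a). Around $(\epsilon/2,0)$ the axioms control a whole neighborhood in $D$, so the direction of the segment is irrelevant. For the same reason, Axiom~\ref{ax:ability}(b) is needed only to supply one point, anywhere in $D$, that fits better than a spammer.

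Non-convexity holds in the full generality of \citet{shah}. Our additional conclusions, the local minimum and Proposition~\ref{prop:change}, are statements about $D$. A local minimum on $D$ may cease to be one if negative abilities are allowed, or if the parameters of several workers and questions vary independently, since the axioms say nothing about those directions.

\section*{Appendix: Proofs}
\noindent\textit{Proof of Theorem~\ref{thm:main}:}
By Axioms~\ref{ax:ability}(a) and~\ref{ax:spammer}, $L\ge c$ on $(0,\epsilon)\times[0,\epsilon)$, so $p=(\epsilon/2,0)$ is a local minimum, with value $c$. It is not global, since Axiom~\ref{ax:ability}(b) gives a point $q$ with $L(q)<c$. If $L$ were convex, then for all $t\in(0,1)$,
\[
L\big((1-t)p+tq\big)\le(1-t)c+tL(q)<c,
\]
which for small $t$ contradicts the local minimality of $p$.
\qed

\medskip
\noindent\textit{Proof of Proposition~\ref{prop:change}:}
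Let $F=h\circ L\circ\varphi$. With $p$ and $q$ as above, choose $p',q'\in C$ such that $\varphi(p')=p$ and $\varphi(q')=q$. Since $\varphi$ is continuous and $h$ is increasing, $F\ge h(c)=F(p')$ near $p'$. Since $h$ is strictly increasing, $F(q')<h(c)$; moreover $h(c)$ is finite, because $L$ takes values above $c$. If $F$ were convex, the inequality above would give $F((1-t)p'+tq')<h(c)$ for all $t\in(0,1)$, a contradiction for small $t$.
\qed

\end{document}
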